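# Minimax inference for ill-conditioned covariance curves in the log-Euclidean metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a smooth curve of $d\times d$ covariance matrices can be estimated in the log-Euclidean metric when it may run close to the singular matrices. At each of $n$ design points we observe $m$ Gaussian vectors. The logarithm of the curve has Hölder smoothness $s$, and the condition number is at most $\kappa$. For $s\ge 1/2$ and polynomially growing $\kappa$, the minimax rate is, up to logarithmic factors,
$$\Big(\frac{\tau^q}{n}\Big)^{s/(2s+1)},\qquad \tau=\max\Big\{1,\frac{\sqrt\kappa}{n^s}\Big\},\qquad q=\min\{(d-m)_+,4\}.$$
For $m\ge d$, log-Euclidean wavelet smoothing is inconsistent for the covariance, but a nonexpansive map removes its bias. This gives the exact rate and valid bootstrap confidence sets with no restriction on $\kappa$. For $m<d$ we construct a different estimator, a pivoted Cholesky algorithm driven by observations with small leading coordinates.

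## 1. Introduction

In this paper we develop the minimax theory for curves of covariance matrices in the log-Euclidean metric, without bounding the condition number by a constant. This metric (Arsigny et al., 2007) controls the *relative* error of every eigenvalue. It is therefore a natural loss when small eigenvalues matter, as they do for precision matrices and entropies.

Our starting point is the work of Krebs, Rademacher and von Sachs (2022). They smooth the logarithms of symmetric positive definite (SPD) observations with average-interpolation (AI) wavelets, and obtain a central limit theorem and bootstrap confidence sets. One of their reasons for choosing this metric is that it avoids the swelling of determinants under averaging.

Two questions stand between their results and the estimation of covariance matrices. First, their target is the log-Euclidean mean of the data, which for a sample covariance matrix is not the covariance. Second, a sample covariance matrix formed from $m<d$ vectors has no logarithm, and they leave semi-definite matrices to future work. If the condition number is bounded, both difficulties can be avoided by averaging arithmetically before taking logarithms. The real question is what can be achieved for ill-conditioned curves, where this causes swelling.

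Theorem 4.1 answers that question. For condition numbers up to $\kappa=n^\gamma$, and ignoring logarithmic factors when $m<d$, it reads as follows.

| Observations | Conditioning | Minimax rate |
|---|---|---|
| $m\ge d$ | arbitrary | $n^{-s/(2s+1)}$ |
| $m<d$ | $\gamma\le 2s$ | $n^{-s/(2s+1)}$ |
| $m<d$ | $2s<\gamma<2s+2/q$ | $n^{-\frac{s}{2s+1}\{1-q(\gamma/2-s)\}}$ |
| $m<d$ | $\gamma>2s+2/q$ | no uniform consistency |

Thus a single vector per design point suffices to estimate all eigenvalues at the classical relative rate, up to condition number $n^{2s}$. Beyond that point, each missing degree of freedom divides the effective sample size by $\tau$, but only the first four do so.

Results on kernel smoothing of covariance curves, such as Yin et al. (2010) and Chen, Xu and Wu (2013), control absolute errors. Converting such a bound into a log-Euclidean one costs a factor $\kappa$. Under the affine-invariant metric, the Wishart bias is a scalar factor (Chau and von Sachs, 2021; Zhuang and Walden, 2017), as it is for the log-periodogram (Wahba, 1980). We show that no scalar correction exists in the log-Euclidean metric.

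The closest work on nearly singular curves is that of Reiß and Winkelmann (2023); see also Steck (2026). They test the rank of a spot covariance matrix and identify the bias that local averaging creates in small eigenvalues. Their observations are increments, which already average the curve over a sampling interval, whereas ours sample it at points.

Our lower bound hides a variance behind a rapidly oscillating nuisance function. This idea comes from variance estimation in regression (Wang et al., 2008; Shen et al., 2020). Here the nuisance multiplies an observed Gaussian matrix, which produces a random coefficient model (Hildreth and Houck, 1968). The smallest singular value of that matrix then determines the rate. To our knowledge, the resulting rates and the exponent $q$ are new.

Section 2 fixes the model. Section 3 studies the log-Euclidean mean of a Wishart matrix. Section 4 presents the estimators and the main theorem, Section 5 treats confidence sets, and Section 6 concludes. All proofs are in the Supplement.

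## 2. Preliminaries

Let $Sym(d)$ and $Sym^+(d)$ be the symmetric and the SPD matrices of order $d\ge2$. We write $\|\cdot\|$ for the Frobenius norm, $\preceq$ for the Loewner order, and
$$d_{LE}(P,P')=\|\log P-\log P'\|.$$
By Weyl's inequality, $d_{LE}$ bounds the difference between the logarithms of corresponding eigenvalues.

We use two standard facts (Bhatia, 2007). Let $\varrho(y)=(y/2)\coth(y/2)$, so that $\varrho(0)=1$ and $1<\varrho(y)\le1+|y|/2$ for $y\neq0$. Along a smooth SPD path $P(u)$, in an eigenbasis of $P(u)$ with eigenvalues $\mu_a$, the Daleckii–Krein formula reads
$$\Big(\frac{d}{du}\log P\Big)_{aa'}=\frac{2\varrho(\log(\mu_a/\mu_{a'}))}{\mu_a+\mu_{a'}}\,\dot P_{aa'}.\tag{2.1}$$
The exponential metric increasing property states that
$$d_{LE}(P,P')\le\|\log(P^{-1/2}P'P^{-1/2})\|.\tag{2.2}$$
The right side is invariant under a common congruence of $P$ and $P'$.

**Smoothness.** Fix $s>0$ and put $r=\lceil s\rceil-1$. For a function on a subinterval of $[0,1]$, set
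$$[f]_s=\sum_{l=1}^r\|f^{(l)}\|_\infty+\sup_{t\ne t'}\frac{\|f^{(r)}(t)-f^{(r)}(t')\|}{|t-t'|^{s-r}},\qquad \|f\|_s=\|f\|_\infty+[f]_s.$$
Suppose that $[f]_s$ is bounded, and that the derivatives of $F$ of orders $1,\dots,r+1$ are bounded on a convex set containing the range of $f$. The chain rule gives
$$[F\circ f]_s\le C[f]_s,\tag{2.3}$$
with $C$ depending only on these bounds, on $s$ and on the dimensions.

**The model.** Let $t_i=t_0+i/n$ for $i=0,\dots,n-1$, where $0\le t_0<1/n$. We observe independent matrices $X_i\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,\Sigma(t_i))$ columns, and put $S_i=X_iX_i^T/m$. For fixed $R>0$ and $1\le\kappa\le\infty$, the parameter space is
$$\mathcal C(\kappa)=\Big\{\Sigma:[0,1]\to Sym^+(d)\ :\ [\log\Sigma]_s\le R,\ \ \sup_t\frac{\lambda_{\max}(\Sigma(t))}{\lambda_{\min}(\Sigma(t))}\le\kappa\Big\}.$$
No spectral gaps are assumed.

We also fix $\gamma>0$ and $\alpha\in(0,1/4]$, and write $\ell=\log n$. The positive constants $c,C$ and the meaning of "large $n$" depend only on $d,m,s,R,\gamma,\alpha$. The symbol $\asymp$ denotes two-sided bounds with such constants, in the Loewner order for matrices.

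**Example 1 (Swelling).** Let $d=2$ and $\kappa\ge e$, and let $u(t)$ be the unit vector at angle $t/\log\kappa$. The curve $\log\Sigma(t)=-(\log\kappa)u(t)u(t)^T$ has $[\log\Sigma]_s\le C$ and $\det\Sigma(t)=1/\kappa$. Nevertheless,
$$\det\frac{\Sigma(x-b)+\Sigma(x+b)}2\ge\frac14\sin^2\frac{2b}{\log\kappa}.$$
Even without noise, arithmetic averaging at a small distance $b$ loses the smaller eigenvalue once $\kappa/\log^2\kappa\gg b^{-2}$.

## 3. The log-Euclidean mean of a Wishart matrix

Let $m\ge d$, and let $W$ be the sample covariance matrix of $m$ standard Gaussian vectors. Define
$$\Psi(H)=\mathbb E\log(e^{H/2}We^{H/2}),\qquad H\in Sym(d).$$
Then $\mathbb E\log S_i=\Psi(\log\Sigma(t_i))$.

**Theorem 3.1 (The mean map).**

(a) *There is a convex function $G$ with $\Psi(H)=H+\nabla G(H)$. Hence $\Psi$ is a bijection of $Sym(d)$, and*
$$\|\Psi^{-1}(Y)-\Psi^{-1}(Y')\|\le\|Y-Y'\|.$$

(b) *Each derivative of $\Psi$ of positive order is bounded on all of $Sym(d)$.*

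(c) *The map $\Psi$ commutes with orthogonal conjugation. The bias $\Psi(H)-H$ has trace $\mathbb E\log\det W<0$, and it is a multiple of $\mathrm{Id}$ only if $H$ is.*

By (c), smoothing the matrices $\log S_i$ is inconsistent for $\Sigma$, and rescaling does not repair this. By (a), the exact correction never enlarges an error, in any dimension and at any condition number. The correction keeps the eigenvectors, and its eigenvalues solve a strongly convex problem in $d$ variables.

## 4. Regression for smooth covariance curves

Fix $x\in[0,1]$. We call $(w_i)$ *smoothing weights at $x$ with bandwidth $b$* if
$$w_i=0\ \text{ for }|t_i-x|>b,\qquad |w_i|\le \frac C{nb},\qquad \sum_iw_ip(t_i)=p(x)$$
for all polynomials $p$ of degree at most $r$. For $nb\ge1$, Taylor's formula and the Cauchy–Schwarz inequality give
$$\Big\|\sum_iw_if(t_i)-f(x)\Big\|\le C[f]_sb^s,\qquad \sum_i|w_i|\le C,\qquad\sum_iw_i^2\asymp\frac1{nb}.\tag{4.1}$$

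Local polynomial weights qualify at every $x$ when $C\le nb\le n$ (Tsybakov, 2009, Section 1.6), also if only the even indices are used. At design points away from the boundary, so do the weights of the linear AI wavelet estimator of order $N\ge s$ and base level $J_0$, with $b\asymp2^{-J_0}$. Indeed, that scheme reproduces polynomials of degree below $N$, and its iterates are uniformly bounded (Donoho, 1993; Krebs et al., 2022, Section 3).

### 4.1 Observations of full rank

For $m\ge d$ we use the corrected estimator
$$\widehat Y(x)=\sum_iw_i\log S_i,\qquad \widehat\Sigma(x)=\exp\Psi^{-1}(\widehat Y(x)).\tag{4.2}$$
It is SPD and orthogonally equivariant.

### 4.2 Singular observations

Let $m<d$, and let $\tau$ and $q$ be as in the abstract. For $I\subsetneq\{1,\dots,d\}$, define the regression matrix, the Schur complement and a normalising factor by
$$B^I=\Sigma_{I^cI}\Sigma_{II}^{-1},\qquad \Xi^I=\Sigma_{I^cI^c}-B^I\Sigma_{II^c},\qquad g^I=(\det\Sigma_{II})^{-1/2}.$$
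Here $\Xi^\emptyset=\Sigma$ and $g^\emptyset=1$. We shall estimate each Schur complement of a Cholesky factorisation to within a small fraction of its own size.

The tuning parameters are
$$k=\lceil\ell^2\rceil,\qquad\delta=\frac{2k}n,\qquad\bar\tau^2=1+\kappa\delta^{2s},\qquad b=\Big(\frac{\tau^q}n\Big)^{1/(2s+1)},$$
$$h=\begin{cases}\ell^{-2}\bar\tau^{-1},&d-m\le4,\\ \ell^{-2},&d-m\ge5.\end{cases}$$
Let $(w_i)$ be smoothing weights with bandwidth $b$ on the even indices, and let $w_i^\pm$ be their positive and negative parts. In each dimension $j<d$, fix a real Schwartz function $K$ whose Fourier transform $\widehat K$ equals one on the unit ball. This is a flat-top kernel in the sense of Politis and Romano (1999). Put $K_h(y)=h^{-j}K(y/h)$.

**The estimation procedure.**

**(1) Pilot.** Let $\hat\lambda$ be the mean of $\operatorname{tr}S_l$ over odd $l$, and put $\hat\eta^2=\delta^{2s}\hat\lambda$. For even $i$, let $\mathcal N_i$ consist of $k$ odd indices nearest to $i$, and write $z_l=(t_l-t_i)/\delta$. Define $Q_i\in Sym^+(d)$ by
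$$u^TQ_iu=\min_{p(0)=u}\Big\{\frac1k\sum_{l\in\mathcal N_i}p(z_l)^TS_l\,p(z_l)+\hat\eta^2|p|^2\Big\}.\tag{4.3}$$
The minimum is over $\mathbb R^d$-valued polynomials of degree at most $r$, and $|p|$ is the Euclidean norm of the coefficients.

**(2) Localisation.** For even $i$, a set $I$ of size $j<d$ and a unit vector $v\in\mathbb R^m$, write $Q=Q_i$ and
$$Y_v=Q_{II}^{-1/2}(X_iv)_I,\qquad Z_v=(X_iv)_{I^c}-Q_{I^cI}Q_{II}^{-1}(X_iv)_I.$$
With $dv$ the uniform distribution on the unit sphere, put
$$A_i^I=\frac{(2\pi)^{j/2}}{\sqrt{\det Q_{II}}}\int K_h(Y_v)\,dv,\qquad M_i^I=\frac{(2\pi)^{j/2}}{\sqrt{\det Q_{II}}}\int K_h(Y_v)Z_vZ_v^T\,dv.$$
For the empty set this means $A_i^\emptyset=1$ and $M_i^\emptyset=S_i$.

**(3) Schur complements.** Let $I_0\subseteq I\subsetneq\{1,\dots,d\}$. Let $\mathcal B$ consist of the $\mathbb R^{I\setminus I_0}$-valued functions on $\{t_i:|t_i-x|\le b\}$ whose supremum norm and $\frac12$-Hölder constant are at most $\ell$. For $u\in\mathbb R^{I^c}$, set
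$$F^\pm(u)=\min_{\beta\in\mathcal B}\sum_iw_i^\pm\binom{\beta(t_i)}{u}^TM_i^{I_0}\binom{\beta(t_i)}{u}.$$
Let $\widehat\Xi^{I_0,I}$ be the symmetric matrix satisfying
$$u^T\widehat\Xi^{I_0,I}u=\frac{F^+(u)-F^-(u)}{\sum_iw_iA_i^{I_0}}\tag{4.4}$$
for all coordinate vectors $u$ and all sums of two distinct ones. If $I_0=I$, this is simply $\sum w_iM_i^I/\sum w_iA_i^I$.

**(4) Pivoting.** Start with $I_0=I=\emptyset$. For $j=1,\dots,d$, do the following.

- Let $\widehat D_j$ be the largest diagonal entry of $\widehat\Xi^{I_0,I}$, and let $a_j$ be its index.
- Let $\widehat L_j$ be the corresponding column divided by $\widehat D_j$, extended by zeros to $\mathbb R^d$.
- Add $a_j$ to $I$. Add it also to $I_0$ if $d-m\le4$ or if $\min_{l\le j}\widehat D_l\ge\hat\eta^2$.

Return $\widehat\Sigma(x)=\sum_j\widehat D_j\widehat L_j\widehat L_j^T$. If a denominator vanishes or some $\widehat D_j\le0$, return $\hat\lambda\,\mathrm{Id}$ instead.

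### 4.3 The minimax rate

We measure accuracy by the smallest radius of an honest confidence ball,
$$\mathcal R_n(\kappa)=\inf\Big\{\varepsilon:\text{ some estimator has }\sup_{\Sigma\in\mathcal C(\kappa)}\mathbb P\big(d_{LE}(\widehat\Sigma(x),\Sigma(x))>\varepsilon\big)\le\alpha\Big\}.$$
Put $\rho_n(\kappa)=(\tau^q/n)^{s/(2s+1)}$, where $\tau=\max\{1,\sqrt\kappa/n^s\}$ and $q=\min\{(d-m)_+,4\}$.

**Theorem 4.1 (Minimax rate).** *Let $s>0$, with $s\ge1/2$ if $d-m\ge5$. The following hold for large $n$ and every $x\in[0,1]$.*

(a) *If $m\ge d$, then $\mathcal R_n(\kappa)\asymp n^{-s/(2s+1)}$ uniformly in $1\le\kappa\le\infty$. The estimator (4.2) with $b\asymp n^{-1/(2s+1)}$ attains this rate.*

(b) *If $m<d$ and $1\le\kappa\le n^\gamma$, then*
$$c\min\Big\{1,\Big(\frac{\tau^q}{n\,\ell^7}\Big)^{s/(2s+1)}\Big\}\ \le\ \mathcal R_n(\kappa)\ \le\ \ell^C\min\{1,\rho_n(\kappa)\}.$$
*The upper bound is attained by the estimator of Section 4.2 when $\rho_n(\kappa)$ is below a fixed negative power of $\ell$, and by $\hat\lambda\,\mathrm{Id}$ otherwise.*

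(c) *If $m<d$, then $\mathcal R_n(\infty)=\infty$.*

*All lower bounds already hold for the estimation of $\log\det\Sigma(x)$.*

**Remark 4.2.** Here is an informal explanation of $q$. Suppose that one eigenvalue equals $1/\kappa$ and the others equal one. Neighbouring observations locate its eigenvector only to about $n^{-s}$. The large coordinates therefore leak into the small one, at $\tau$ times its standard deviation.

The leak falls by a factor $h$ if some unit combination of the $m$ vectors has all $d-1$ large coordinates of size at most $h$. This has probability of order $h^{d-m}$. The flat-top kernel removes the mean of the squared leak, but not its variance. The relative variance per design point is thus $h^{-(d-m)}(1+\tau h)^4$, whose minimum over $h\le1$ has order $\tau^q$.

**Remark 4.3.** The upper bound in (b) uses smoothness only through Lemma 8.1(i). By the Cauchy–Binet formula, that statement also holds for $\Sigma(t)=T(t)D(t)T(t)^T$ with $D$ diagonal and $\|T\|_s$, $\|T^{-1}\|_\infty$, $[\log D]_s$ bounded. The bound therefore covers smoothly mixed sources of very different strengths.

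## 5. Confidence sets

### 5.1 Wild bootstrap confidence sets

Let $m\ge d$. We adapt the wild bootstrap of Krebs et al. (2022). Take independent standard normal multipliers $V_i$, and let $\varepsilon^*$ be the $(1-\alpha)$-quantile, given the data, of
$$\Big\|\sum_iw_iV_i\big(\log S_i-\widehat Y(x)\big)\Big\|.$$
Define
$$CS(x)=\{P\in Sym^+(d):\|\Psi(\log P)-\widehat Y(x)\|\le\varepsilon^*\}.$$

**Theorem 5.1 (Uniform validity).** *If $nb\to\infty$ and $nb^{2s+1}\to0$, then*
$$\sup_{\Sigma\in\mathcal C(\infty)}\big|\mathbb P(\Sigma(x)\in CS(x))-(1-\alpha)\big|\to0,$$
*uniformly over the points $x$ at which the smoothing weights are defined. The set $CS(x)$ lies in the log-Euclidean ball of radius $\varepsilon^*$ around $\widehat\Sigma(x)$, and $\varepsilon^*=O_{\mathbb P}((nb)^{-1/2})$ uniformly.*

The coverage refers to the covariance itself, and $x$ need not be dyadic.

### 5.2 Simultaneous bands

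**Corollary 5.2.** *Let $m\ge1$, let $s$ be as in Theorem 4.1, and let $n$ be a large power of two. There is one estimator $\widetilde\Sigma$ such that, for all $1\le\kappa\le n^\gamma$ and $\Sigma\in\mathcal C(\kappa)$,*
$$\mathbb P\Big(\sup_{t\in[0,1]}d_{LE}(\widetilde\Sigma(t),\Sigma(t))\le\ell^C\rho_n(\kappa)\Big)\ge1-\frac1n.$$

Estimation thus adapts to the condition number. For a given $\kappa$ with $\rho_n(\kappa)\le1$, the corollary also provides an honest band whose width is optimal up to logarithmic factors.

## 6. Conclusions

The log-Euclidean programme applies to covariance curves of arbitrary conditioning exactly when the observations have full rank. With singular observations the conditioning has a price, and Theorem 4.1 identifies its polynomial order.

Several questions remain open. We have not determined the logarithmic factors for $m<d$, or the rate when $s<1/2$ and $d-m\ge5$. Our procedures take $s$ as known and rely on the Gaussian model. The tuning in Section 4.2 is chosen for the proof, and we have not studied its finite-sample performance.

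## References

Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2007). Geometric means in a novel vector space structure on symmetric positive-definite matrices. *SIAM J. Matrix Anal. Appl.* 29.

Bhatia, R. (2007). *Positive Definite Matrices.* Princeton University Press.

Chau, J. and von Sachs, R. (2021). Intrinsic wavelet regression for curves of Hermitian positive definite matrices. *J. Amer. Statist. Assoc.* 116.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* 41.

Davis, C. (1957). All convex invariant functions of Hermitian matrices. *Arch. Math.* 8.

Donoho, D. L. (1993). Smooth wavelet decompositions with blocky coefficient kernels. In *Recent Advances in Wavelet Analysis.* Academic Press.

Hildreth, C. and Houck, J. P. (1968). Some estimators for a linear model with random coefficients. *J. Amer. Statist. Assoc.* 63.

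Krebs, J., Rademacher, D. and von Sachs, R. (2022). Statistical inference for intrinsic wavelet estimators of SPD matrices in a log-Euclidean manifold. arXiv:2202.07010.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Lewis, A. S. (1996). Derivatives of spectral functions. *Math. Oper. Res.* 21.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* 68.

Reiß, M. and Winkelmann, L. (2023). Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *Ann. Statist.* 51.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

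Steck, J. (2026). Testing the rank of the spot covariance matrix of a multidimensional Itô semi-martingale. arXiv:2607.15945.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wahba, G. (1980). Automatic smoothing of the log periodogram. *J. Amer. Statist. Assoc.* 75.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Yin, J., Geng, Z., Li, R. and Wang, H. (2010). Nonparametric covariance model. *Statist. Sinica* 20.

Zhuang, L. and Walden, A. T. (2017). Intrinsic analysis of the sample Fréchet mean and sample mean of complex Wishart matrices. arXiv:1711.10646.

# Supplement

## 7. Technical details on Section 3

*Proof of Theorem 3.1.* The eigenvalues of $W$ lie between $\det W/(\operatorname{tr}W)^{d-1}$ and $\operatorname{tr}W$. Since $m^d\det W$ is distributed as a product of chi-squared variables, $\|\log W\|$ has all moments. Put $Y_H=\log(e^{H/2}We^{H/2})$. By (2.2),
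$$\|Y_H-H\|\le\|\log W\|.\tag{7.1}$$
The law of $W$ is orthogonally invariant. Hence $\Psi$ is equivariant, and
$$G(H)=\tfrac12\mathbb E\|Y_H\|^2-\tfrac12\|H\|^2$$
is invariant. Conjugation by diagonal sign matrices shows that $\Psi(\operatorname{diag}y)=\operatorname{diag}F(y)$ for a map $F:\mathbb R^d\to\mathbb R^d$. Let $g(y)=G(\operatorname{diag}y)$.

*(a)* Move a diagonal $H$ in a diagonal direction $T$. Then $P=e^{H/2}We^{H/2}$ has derivative $(TP+PT)/2$. By (2.1), in an eigenbasis of $P$,
$$\frac d{du}\tfrac12\|Y_{H+uT}\|^2=\langle Y_{H+uT},T\rangle,\qquad 
\frac d{du}\langle Y_{H+uT},T\rangle=\sum_{a,a'}\varrho\Big(\log\frac{\mu_a}{\mu_{a'}}\Big)T_{aa'}^2\ge\|T\|^2.\tag{7.2}$$
The bound (7.1) justifies differentiation under the expectation. So $g$ is symmetric and convex, and $\nabla g(y)=F(y)-y$.

A symmetric, convex, differentiable function of the eigenvalues is convex and differentiable on $Sym(d)$. Its gradient at $O\operatorname{diag}(y)O^T$ is $O\operatorname{diag}(\nabla g(y))O^T$ (Davis, 1957; Lewis, 1996). Thus $\Psi(H)=H+\nabla G(H)$. The unique minimiser of $G(H)+\frac12\|H-Y\|^2$ solves $\Psi(H)=Y$. Finally, $\langle\Psi(H)-\Psi(H'),H-H'\rangle\ge\|H-H'\|^2$, which gives the Lipschitz bound.

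*(b)* We first bound the derivatives of $g$. The likelihood ratio of the Wishart law at $y+z$ to that at $y$, expressed through the standardised matrix $W$, is
$$\mathcal L_z(W)=\exp\Big\{-\frac m2\sum_a\big(z_a+(e^{-z_a}-1)W_{aa}\big)\Big\}.$$
With $H=\operatorname{diag}y$, it follows that
$$F_a(y+z)-y_a=\mathbb E[(Y_H-H)_{aa}\mathcal L_z(W)].$$
The ratio does not involve $y$, and the $W_{aa}$ have exponential moments. Differentiating at $z=0$ and using (7.1) shows that each derivative of $g$ of positive order is bounded on $\mathbb R^d$.

Now fix $H_0$ with eigenvalue vector $y_0$. Let $\chi$ be a smooth radial function, equal to one on the unit ball and zero outside the ball of radius two. Put
$$\tilde g(y)=\big(g(y)-g(y_0)\big)\Big\{1-\prod_\pi\big(1-\chi(y-\pi y_0)\big)\Big\},$$
where $\pi$ runs over the permutations. This symmetric function is supported in $d!$ balls of radius two. It and each of its derivatives are bounded independently of $y_0$. Its Fourier transform $\varphi$ therefore satisfies $\int|\varphi(\xi)|(1+|\xi|)^l\,d\xi\le C_l$ for every $l$.

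Let $\mathcal D$ be the symmetric multilinear form with $\mathcal D(P,\dots,P)=\det P$. If $H$ has eigenvalue vector $y$, then
$$\mathcal D(e^{\mathrm i\xi_1H},\dots,e^{\mathrm i\xi_dH})=\frac1{d!}\sum_\pi e^{\mathrm i\langle\xi,\pi y\rangle}.$$
For $H$ near $H_0$, Fourier inversion gives
$$G(H)-G(H_0)=(2\pi)^{-d}\int\varphi(\xi)\,\mathcal D(e^{\mathrm i\xi_1H},\dots,e^{\mathrm i\xi_dH})\,d\xi.$$
By Duhamel's formula, the $l$th derivative of $H\mapsto e^{\mathrm i\xi_aH}$ is bounded by $C|\xi_a|^l$. So each derivative of $G$ of positive order at $H_0$ is bounded independently of $H_0$.

*(c)* The trace identity follows from multiplicativity of the determinant, and the sign from strict concavity of $\log\det$. Let $H=a\,\mathrm{Id}+T$ with $T\ne0$ diagonal and trace-free. Equality in (7.2) forces $T$ to commute with $P$, which has probability zero. Integrating (7.2) from $a\,\mathrm{Id}$ to $H$ gives $\langle\Psi(H)-\Psi(a\,\mathrm{Id}),T\rangle>\|T\|^2$. Since $\Psi(a\,\mathrm{Id})$ is a multiple of $\mathrm{Id}$, we obtain $\langle\Psi(H)-H,T\rangle>0$. ∎

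## 8. Technical details on the upper bounds in Section 4

### 8.1 Observations of full rank

Write $H=\log\Sigma$. Theorem 3.1(b) and (2.3) give $[\Psi\circ H]_s\le C$ on $\mathcal C(\infty)$. By (7.1), the independent centred matrices
$$\xi_i=\log S_i-\Psi(H(t_i))$$
have uniformly bounded moments of each order. Theorem 3.1(a) and (4.1) then yield
$$\mathbb E\,d_{LE}^2(\widehat\Sigma(x),\Sigma(x))\le\mathbb E\|\widehat Y(x)-\Psi(H(x))\|^2\le C\Big(b^{2s}+\frac1{nb}\Big).\tag{8.1}$$
Markov's inequality proves the upper bound in Theorem 4.1(a).

### 8.2 Smoothness of the Cholesky factors

For the rest of this section, let $m<d$ and $\kappa\le n^\gamma$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma(x)$. Put $\pi_j=\lambda_1\cdots\lambda_j$, $\pi_0=1$ and $\eta^2=\delta^{2s}\lambda_1$. Then
$$\lambda_j+\eta^2\le\bar\tau^2\lambda_j,\qquad\bar\tau\le C\ell^{2s}\tau.\tag{8.2}$$
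Call a set $I$ of size $j$ *good* if $\det\Sigma(x)_{II}\ge(2d)^{-j}\pi_j$. The empty set is good.

**Lemma 8.1.** *There is a constant $b_0>0$ such that the following hold on $\mathcal U=[x-b_0,x+b_0]\cap[0,1]$. Part (i) holds on all of $[0,1]$.*

(i) *The $j$th eigenvalue of $\Sigma(t)$ is $\asymp\lambda_j$, and each $j\times j$ minor of $\Sigma$ has $\|\cdot\|_s$-norm at most $C\pi_j$.*

(ii) *If $I$ is good and $|I|=j<d$, then*
$$\|B^I\|_s\le C,\qquad\|\Xi^I\|_s\le C\lambda_{j+1},\qquad\|g^I\|_s\le C\pi_j^{-1/2},\qquad g^I\asymp\pi_j^{-1/2}.$$
*If also $j\ge1$, then $\Sigma_{II}\succeq c\lambda_j\mathrm{Id}$.*

(iii) *For such $I$, we have $\max_a\Xi^I_{aa}(x)\ge\lambda_{j+1}/d$. The set $I\cup\{a\}$ is good whenever $\Xi^I_{aa}(x)\ge\lambda_{j+1}/(2d)$.*

(iv) *With $\Lambda=\operatorname{diag}(\lambda_j)$, there is a matrix curve $L$ such that $\|L\|_s+\|L^{-1}\|_s\le C$ and $\Sigma(t)\asymp L(t)\Lambda L(t)^T$.*

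*Proof.* (i) The first claim follows from Weyl's inequality. The matrix of $j\times j$ minors of $e^H$ is $\exp(H^{[j]})$, where $H^{[j]}$ is the additive compound. This matrix is symmetric and linear in $H$, and its eigenvalues are the sums of $j$ eigenvalues of $H$. The curve $H(t)^{[j]}-(\log\pi_j)\mathrm{Id}$ therefore stays in the convex set $\{\lambda_{\max}\le jR\}$. On that set, Duhamel's formula bounds $\exp$ and each of its derivatives. Now apply (2.3).

(ii) By (i), $\det\Sigma_{II}\asymp\pi_j$ on $\mathcal U$ if $b_0$ is small enough. Up to sign, the entries of $B^I$ and $\Xi^I$ are minors of order $j$ and $j+1$, divided by $\det\Sigma_{II}$. This gives the displayed bounds. By interlacing, the product of the $j-1$ largest eigenvalues of $\Sigma_{II}$ is at most $C\pi_{j-1}$, which gives the last claim.

(iii) After padding $\Xi^I$ with zeros, $\Sigma-\Xi^I$ has rank $j$. Hence $\operatorname{tr}\Xi^I(x)\ge\lambda_{\max}(\Xi^I(x))\ge\lambda_{j+1}$. Adding $a$ to $I$ multiplies $\det\Sigma_{II}$ by $\Xi^I_{aa}$.

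(iv) By (iii), there is a chain of good sets $I_j=\{a_1,\dots,a_j\}$, $j\le d$. Cholesky factorisation in this order gives $\Sigma=LDL^T$ with
$$D_{jj}=\frac{\det\Sigma_{I_jI_j}}{\det\Sigma_{I_{j-1}I_{j-1}}}\asymp\lambda_j.$$
The $j$th column of $L$ is column $a_j$ of $\Xi^{I_{j-1}}$, divided by $D_{jj}$ and extended by zeros. So $\|L\|_s\le C$ by (ii). Since $\det L=\pm1$, the same holds for $L^{-1}$. ∎

### 8.3 The pilot

In Sections 8.3 to 8.5 we assume $b+\delta\le b_0$, and $i$ ranges over the even indices with $|t_i-x|\le b$.

**Lemma 8.2.** *With probability at least $1-C/n$, we have $\hat\lambda\asymp\lambda_1$ and*
$$Q_i\asymp\Sigma(t_i)+\eta^2\mathrm{Id}\qquad\text{for all }i.\tag{8.3}$$

*Proof.* The first claim follows from Lemma 8.1(i) and Chebyshev's inequality, for any $b$. It gives $\hat\eta\asymp\eta$.

Fix $i$, and consider the quadratic form
$$\Gamma(p)=\frac1k\sum_{l\in\mathcal N_i}p(z_l)^T\Sigma(t_l)p(z_l)+\eta^2|p|^2.$$
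Let $T$ be the Taylor polynomial of degree $r$ of $z\mapsto L(t_i+\delta z)$ at zero, and put $P(z)=\Lambda^{1/2}T(z)^Tp(z)$. The Taylor remainder is $O(\delta^s)$, and $\lambda_1\delta^{2s}=\eta^2$. By Lemma 8.1(iv), for $z=0$ and for each $z=z_l$,
$$p(z)^T\Sigma(t_i+\delta z)p(z)+\eta^2|p|^2\asymp|P(z)|^2+\eta^2|p|^2.$$
The $z_l$ are $k$ points of $[-1,1]$ with spacing $1/k$, and $P$ has degree at most $2r$. For large $k$, equivalence of norms on polynomials gives $\sup_{[-1,1]}|P|^2\le Ck^{-1}\sum_l|P(z_l)|^2$. For the same values of $z$, it follows that
$$p(z)^T\Sigma(t_i+\delta z)p(z)+\eta^2|p|^2\le C\,\Gamma(p).\tag{8.4}$$
Taking $z=0$ shows that $\min_{p(0)=u}\Gamma(p)\ge c\,u^T(\Sigma(t_i)+\eta^2\mathrm{Id})u$.

For the reverse bound, let $p$ be the Taylor polynomial of degree $r$ of $z\mapsto L(t_i+\delta z)^{-T}L(t_i)^Tu$. Then $p(0)=u$, $|p|\le C|u|$ and
$$L(t_l)^Tp(z_l)=L(t_i)^Tu+O(\delta^s|u|).$$
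Hence $\Gamma(p)\le C\,u^T(\Sigma(t_i)+\eta^2\mathrm{Id})u$.

It remains to compare $\Gamma$ with the form in (4.3). The first term of that form is an average of $km$ squares of independent Gaussian linear forms in $p$. By (8.4), in a $\Gamma$-orthonormal basis their coefficient vectors have covariance at most $C\,\mathrm{Id}$. Apply Bernstein's inequality to each matrix entry. With probability at least $1-Ce^{-ck}$, the average differs from its expectation by at most $\Gamma(p)/2$ for all $p$. Since $\hat\eta\asymp\eta$, the form in (4.3) is then $\asymp\Gamma$. A union bound over $i$ completes the proof. ∎

From now on we condition on the odd observations and assume that the event of Lemma 8.2 occurs. The conditional expectation is denoted by $\mathbb E'$. Statistics with different even indices are conditionally independent.

### 8.4 The localised statistics

**Lemma 8.3.** *Let $I$ be good with $|I|=j<d$, and put $\omega=\lambda_{j+1}+h^2\eta^2$. If $j\ge1$, assume that the conditional covariance $\Omega$ of $Y_v$ satisfies*
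$$\Omega\succeq h^2\ell^2\,\mathrm{Id}.\tag{8.5}$$
*Then*
$$|\mathbb E'A_i^I-g^I(t_i)|+\omega^{-1}\|\mathbb E'M_i^I-g^I(t_i)\Xi^I(t_i)\|\le C\pi_j^{-1/2}e^{-\ell^2/4},$$
$$\mathbb E'|A_i^I|^2+\omega^{-2}\,\mathbb E'\|M_i^I\|^2\le C\pi_j^{-1}h^{-(d-m)}.$$

*Proof.* The case $j=0$ is immediate. Let $j\ge1$, evaluate all curves at $t_i$, and drop the superscript $I$. The matrix $\mathcal E=(X_i)_{I^c}-B(X_i)_I$ is independent of $(X_i)_I$ and has $\mathcal N(0,\Xi)$ columns. We have
$$Z_v=\mathcal Ev+\Delta Y_v,\qquad\Delta=(B-Q_{I^cI}Q_{II}^{-1})Q_{II}^{1/2}.$$
Completing the square and using (8.3) gives
$$\Delta\Delta^T\preceq(-B,\mathrm{Id})\,Q\,(-B,\mathrm{Id})^T\preceq C\{\Xi+\eta^2(\mathrm{Id}+BB^T)\}.$$
By Lemma 8.1(ii), $\|\Xi\|+h^2\|\Delta\|^2\le C\omega$.

Let $f_0=(2\pi)^{-j/2}(\det\Omega)^{-1/2}$ be the density of $Y_v$ at zero. The normalising factor in step (2) equals $g/f_0$. Moreover $f_0\ge c$, because (8.3) gives $\Omega\preceq C\,\mathrm{Id}$.

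*Means.* With $\zeta$ standard normal in $\mathbb R^j$, Parseval's identity gives
$$\mathbb E'K_h(Y_v)=f_0\,\mathbb E\widehat K(h\Omega^{-1/2}\zeta),\qquad\mathbb E'[K_h(Y_v)Y_vY_v^T]=-h^2f_0\,\mathbb E\nabla^2\widehat K(h\Omega^{-1/2}\zeta).$$
By (8.5), the argument lies in the unit ball unless $|\zeta|>\ell$, which has probability at most $Ce^{-\ell^2/4}$. On that ball, $\widehat K=1$ and $\nabla^2\widehat K=0$. The first assertion now follows from
$$\mathbb E'[K_h(Y_v)Z_vZ_v^T]=\mathbb E'K_h(Y_v)\,\Xi+\Delta\,\mathbb E'[K_h(Y_v)Y_vY_v^T]\,\Delta^T.$$

*Second moments.* Put $\bar K(y)=(1+|y|^2)|K(y)|$ and $U=f_0^{-1}\int\bar K_h(Y_v)\,dv$. Then
$$|A_i|\le gU,\qquad\|M_i\|\le2g\big(\|\mathcal E\|^2+h^2\|\Delta\|^2\big)U.$$
Since $U$ is independent of $\mathcal E$, it suffices to prove $\mathbb E'U^2\le Ch^{m-d}$.

If $v$ and $v'$ form an angle $\vartheta$, then $Y_{v'}$ given $Y_v$ is Gaussian with covariance $(\sin^2\vartheta)\Omega$. The function $\bar K$ is bounded and integrable, so
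$$\mathbb E'[\bar K_h(Y_{v'})\mid Y_v]\le C\min\{h^{-j},f_0|\sin\vartheta|^{-j}\}\le Cf_0\max\{h,|\sin\vartheta|\}^{1-d}.$$
Also $\mathbb E'\bar K_h(Y_v)\le Cf_0$. For $m=1$ this gives $\mathbb E'U^2\le Ch^{1-d}$. For $2\le m<d$ it gives
$$\mathbb E'U^2\le C\int_0^{\pi/2}\max\{h,\vartheta\}^{1-d}\,\vartheta^{m-2}\,d\vartheta\le Ch^{m-d}.\qquad∎$$

### 8.5 Estimation of the Schur complements

**Lemma 8.4.** *Let $\xi_1,\dots,\xi_\nu$ be independent and centred, with variances at most one. Then*
$$\mathbb E\sup_f\Big|\sum_if_i\xi_i\Big|\le C\sqrt\nu\log(2\nu),$$
*where $f$ ranges over the vectors with $|f_i|\le1$ and $|f_i-f_{i'}|\le(|i-i'|/\nu)^{1/2}$.*

*Proof.* For $0\le l\le\lceil\log_2\nu\rceil$, cut the indices into consecutive blocks of length $2^l$, the last possibly shorter. On each block, let $f^{(l)}$ equal the value of $f$ at the first index. Then $f^{(0)}=f$. The final vector is constant and contributes at most $\sqrt\nu$.

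Each difference $f^{(l)}-f^{(l+1)}$ is bounded by $(2^l/\nu)^{1/2}$ and is constant on each of the at most $2\nu/2^l$ blocks of level $l$. Each block sum of the $\xi_i$ has expected modulus at most $2^{l/2}$. So each level contributes at most $2\sqrt\nu$. ∎

Let $I_0\subseteq I$ be good sets of sizes $j_0\le j<d$. If $d-m\le4$, call the pair *admissible* when $I_0=I$. If $d-m\ge5$, call it admissible when both of the following hold:

- $I_0=\emptyset$ or $\lambda_{j_0}\ge\eta^2/\ell$;
- $I_0=I$ or $\lambda_{j_0+1}\le\ell\eta^2$.

Admissibility does not depend on the data.

**Proposition 8.5.** *There is a constant $C_1$ with the following property. If $\varepsilon_n:=\ell^{C_1}\rho_n(\kappa)\le1/\ell$, then with probability at least $1-C/\ell$ all admissible pairs satisfy*
$$\|\widehat\Xi^{I_0,I}-\Xi^I(x)\|\le\varepsilon_n\lambda_{j+1}.$$

*Proof.* Since $b^s=\rho_n(\kappa)\le1/\ell$, we have $b+\delta\le b_0$ for large $n$. We apply Lemma 8.3 to $I_0$, so that $\omega=\lambda_{j_0+1}+h^2\eta^2$.

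Suppose that $d-m\le4$. By (8.2) and (8.3), $\Omega\succeq c\bar\tau^{-2}\mathrm{Id}$, which implies (8.5) for large $n$. Also $\omega\le2\lambda_{j+1}$.

Suppose that $d-m\ge5$. Admissibility, Lemma 8.1(ii) and (8.3) give $\Omega\succeq c\ell^{-1}\mathrm{Id}$, which again implies (8.5). Admissibility and (8.2) give $\omega\le2\ell\bar\tau^2\lambda_{j+1}$.

In both cases,
$$\Big(1+\frac\omega{\lambda_{j+1}}\Big)\frac{h^{-(d-m)/2}}{\sqrt{nb}}\le\ell^C\sqrt{\frac{\tau^q}{nb}}=\ell^C\rho_n(\kappa).\tag{8.6}$$

Fix one of the vectors $u$ in (4.4), and write $y_\beta(t)=(\beta(t),u)$. For $\beta\in\mathcal B$, the entries of $y_\beta y_\beta^T$ have supremum norm and $\frac12$-Hölder constant at most $C\ell^2$. There are at most $Cnb$ indices $i$, and $|w_i|\le C/(nb)$. Lemmas 8.3 and 8.4, applied entrywise, show that
$$\mathbb E'\sup_{\beta\in\mathcal B}\Big|\sum_iw_i^\pm\,y_\beta(t_i)^T\{M_i^{I_0}-g^{I_0}(t_i)\Xi^{I_0}(t_i)\}y_\beta(t_i)\Big|\le\frac{C\ell^3\,\omega\,h^{-(d-m)/2}}{\sqrt{\pi_{j_0}\,nb}}.\tag{8.7}$$

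The minimum of $y^T\Sigma(t)y$ subject to $y_{I^c}=u$ equals $u^T\Xi^I(t)u$, and it is attained at $y_I=-B^I(t)^Tu$. Minimising first over $y_{I_0}$ shows that
$$y_\beta(t)^T\Xi^{I_0}(t)y_\beta(t)\ge u^T\Xi^I(t)u,$$
with equality for $\beta(t)=-(B^I(t)^Tu)_{I\setminus I_0}$. If $I_0\ne I$, this function belongs to $\mathcal B$ for large $n$, by Lemma 8.1(ii). This is the only place where $s\ge1/2$ is used.

The weights $w_i^\pm$ are nonnegative. Hence $F^\pm(u)$ differs from $\sum_iw_i^\pm g^{I_0}(t_i)\,u^T\Xi^I(t_i)u$ by at most the supremum in (8.7). Subtracting, and using (4.1), Lemma 8.1(ii) and (8.6), we obtain
$$\mathbb E'\big|F^+(u)-F^-(u)-g^{I_0}(x)\,u^T\Xi^I(x)u\big|\le\ell^C\rho_n(\kappa)\,\pi_{j_0}^{-1/2}\lambda_{j+1}.$$
Lemma 8.3, (4.1) and (8.6) likewise give
$$\mathbb E'\Big|\sum_iw_iA_i^{I_0}-g^{I_0}(x)\Big|\le\ell^C\rho_n(\kappa)\,\pi_{j_0}^{-1/2}.$$

The number of pairs and vectors is bounded. By Markov's inequality, with probability at least $1-C/\ell$ all these errors are at most $\ell$ times the stated bounds. Since $g^{I_0}(x)\asymp\pi_{j_0}^{-1/2}$ and $\|\Xi^I(x)\|\le C\lambda_{j+1}$, taking the ratio (4.4) proves the claim for $C_1$ large enough. ∎

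### 8.6 Proof of the upper bound in Theorem 4.1(b)

When $\hat\lambda\asymp\lambda_1$, the estimator $\hat\lambda\,\mathrm{Id}$ has error at most $C(1+\log\kappa)\le C\ell$. This settles the case $\varepsilon_n>1/\ell$. Otherwise we work on the events of Lemma 8.2 and Proposition 8.5.

We show by induction that step (4) uses only admissible pairs. The initial pair is admissible. Suppose that the pair used at stage $j$ is admissible, and put $D_j=\Xi^I_{a_ja_j}(x)$. By the choice of $a_j$ and Lemma 8.1(iii),
$$D_j\ge\lambda_j/d-2\varepsilon_n\lambda_j\ge\lambda_j/(2d).$$
Thus the enlarged set $I$ is good, and $\widehat D_j\asymp D_j\asymp\lambda_j$. The updated set $I_0$ is an initial segment of the pivots, so it is good as well.

If $d-m\ge5$, the rule in step (4) ensures that $\widehat D_{j_0}\ge\hat\eta^2$ when $I_0\neq\emptyset$, and that $\widehat D_{j_0+1}<\hat\eta^2$ when $I_0\ne I$. Since $\hat\eta\asymp\eta$, the next pair is admissible for large $n$.

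Let $\Sigma(x)=LDL^T$ be the exact factorisation in the selected order. Proposition 8.5 and $D_j\asymp\lambda_j$ give
$$\|L\|+\|L^{-1}\|\le C,\qquad\|\widehat L-L\|+\|\log\widehat D-\log D\|\le C\varepsilon_n.$$
Put $P_0=L\widehat DL^T$. By (2.2) and congruence invariance, $d_{LE}(P_0,\Sigma(x))\le C\varepsilon_n$.

Finally, let $L_u=L+u(\widehat L-L)$ and $P_u=L_u\widehat DL_u^T$, so that $P_1=\widehat\Sigma(x)$. We have $\dot P_u=TP_u+P_uT^T$, where $T=(\widehat L-L)L_u^{-1}$ has norm at most $C\varepsilon_n$. In an eigenbasis of $P_u$,
$$|(\dot P_u)_{aa'}|\le(\mu_a+\mu_{a'})(|T_{aa'}|+|T_{a'a}|).$$
The condition number of $P_u$ is at most $C\kappa$. Hence (2.1) gives $\|\frac d{du}\log P_u\|\le C(1+\log\kappa)\varepsilon_n$. Integrating over $u\in[0,1]$, we conclude that $d_{LE}(\widehat\Sigma(x),\Sigma(x))\le C\ell\varepsilon_n$. ∎

## 9. Technical details on the lower bounds in Section 4

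*Part 1: reduction to testing.* Consider two priors on curves, each giving mass at least $1-1/n$ to $\mathcal C(\kappa)$. Suppose that $\log\det\Sigma(x)$ is constant under each prior, and that the two values differ by $\Delta$. If the resulting laws of the data have Kullback–Leibler divergence at most $1/8$, then
$$\mathcal R_n(\kappa)\ge\Delta/(2\sqrt d).\tag{9.1}$$
Indeed, $\log\det$ is $\sqrt d$-Lipschitz for $d_{LE}$. A smaller radius would give a test whose error probabilities sum to at most $2\alpha+2/n<3/4$. By Pinsker's inequality, that sum is at least $3/4$.

Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ with $0\le\psi\le1=\psi(0)$. For $1/n\le b\le1$, put $f(t)=c_0b^s\psi((t-x)/b)$. Then
$$\|f\|_s\le Cc_0,\qquad\sum_if(t_i)^2\le2c_0^2nb^{2s+1}.\tag{9.2}$$
Compare the curves $\mathrm{Id}$ and $e^f\mathrm{Id}$, with $b=n^{-1/(2s+1)}$ and $c_0$ small. Their divergence is at most $C\sum f(t_i)^2$, so $\mathcal R_n(\kappa)\ge cn^{-s/(2s+1)}$ for every $\kappa$. This proves the lower bound in (a), and in (b) when $\tau=1$.

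*Part 2: an oscillating eigenvector.* Let $m<d$ and $\tau>1$. Put $\sigma^2=2/\kappa$ and $a=c_1n^{-s}\ell^{-3/2}$. For independent standard normal vectors $\zeta_i\in\mathbb R^{d-1}$, define
$$\theta(t)=a\sum_i\zeta_i\psi(n(t-t_i)),\qquad y(t)=\sigma^2e^{f(t)},\qquad\Sigma=\begin{pmatrix}\mathrm{Id}&\theta\\\theta^T&|\theta|^2+y\end{pmatrix}.$$
The second prior is the same with $f$ replaced by zero. Since $\det\Sigma=y$, we have $\Delta=c_0b^s$.

With probability at least $1-1/n$, we have $\max_i|\zeta_i|\le C\sqrt\ell$, and hence $\|\theta\|_s\le Can^s\sqrt\ell=Cc_1/\ell$. The matrix $\Sigma$ is obtained from $\operatorname{diag}(1,\dots,1,y)$ by a shear of size $|\theta|$. Its condition number is therefore at most $(1+|\theta|)^4/\sigma^2\le\kappa$.

To check smoothness, regard $\Sigma$ as a function of $(\theta,y)$ in a small fixed ball around zero. It has one eigenvalue near zero and $d-1$ eigenvalues near one. Let $\mathcal P$ be the spectral projection for the former. Let $\mathcal A$ be the logarithm of $\Sigma$ on the complementary subspace, extended by zero. Both are smooth in $(\theta,y)$, by their contour integral representations. For $y>0$, the identity $\det\Sigma=y$ gives
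$$\log\Sigma=\mathcal A+(\log\sigma^2+f-\operatorname{tr}\mathcal A)\,\mathcal P.$$
We have $[y]_s\le C\sigma^2[f]_s$ and $\sigma^2\log(1/\sigma^2)\le1$. So (2.3) yields
$$[\log\Sigma]_s\le C\big\{\log(1/\sigma^2)\,[\theta]_s+[f]_s\big\}.\tag{9.3}$$
As $\log(1/\sigma^2)\le\gamma\ell$, the right side is at most $C(c_1+c_0)$. This is at most $R$ for small $c_0$ and $c_1$. We now fix $c_1$.

*Part 3: the divergence.* Under either prior, the $X_i$ are independent. The first $d-1$ rows of $X_i$ form a standard Gaussian matrix $U\in\mathbb R^{(d-1)\times m}$. Given $U$, the last row is centred Gaussian with covariance
$$a^2U^TU+\sigma^2e^{f(t_i)}\mathrm{Id}_m.$$
Put $\tilde\tau=a/\sigma\asymp\tau\ell^{-3/2}$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $U^TU$. The conditional divergence is
$$\frac12\sum_{l=1}^m(z_l-1-\log z_l),\qquad z_l=\frac{\tilde\tau^2\mu_l+e^{f(t_i)}}{\tilde\tau^2\mu_l+1}.\tag{9.4}$$
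It is at most $Cf(t_i)^2(1+\tilde\tau^2\mu_m)^{-2}$.

Each diagonal entry of $(U^TU)^{-1}$ is the reciprocal of the squared distance from one column of $U$ to the span of the others. That squared distance is $\chi^2_{d-m}$. Since $1/\mu_m\le\operatorname{tr}(U^TU)^{-1}$, for $0<u\le1$ we get
$$\mathbb P(\mu_m\le u^2)\le m\,\mathbb P(\chi^2_{d-m}\le mu^2)\le Cu^{d-m}\le Cu^q.$$
Integration by parts and $q\le4$ give
$$\mathbb E(1+\tilde\tau^2\mu_m)^{-2}\le C\tilde\tau^{-q}\int_0^{\tilde\tau}\frac{v^{q+1}}{(1+v^2)^3}\,dv+(1+\tilde\tau^2)^{-2}\le C\tilde\tau^{-q}\log(e+\tilde\tau)\le C\ell^7\tau^{-q}.$$
By (9.2), the total divergence is at most $Cc_0^2nb^{2s+1}\ell^7\tau^{-q}$. Choose
$$b=\min\Big\{1,\Big(\frac{\tau^q}{n\ell^7}\Big)^{1/(2s+1)}\Big\}$$
and take $c_0$ small. Then (9.1) proves the lower bound in (b).

*Part 4: unrestricted conditioning.* Fix a large $n$ and any $\Delta>0$. Use the construction of Part 2 with $f=0$, the two variances $\sigma^2$ and $e^{-\Delta}\sigma^2$, and the common amplitude
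$$a=\frac{c_1n^{-s}\ell^{-1/2}}{\log(e^\Delta/\sigma^2)}.$$
For small $c_1$ and $\sigma$, (9.3) shows that both priors give mass at least $1-1/n$ to $\mathcal C(\infty)$. Let $\sigma\to0$, so that $\tilde\tau=a/\sigma\to\infty$. Formula (9.4) holds with $e^{-\Delta}$ in place of $e^{f(t_i)}$, and the divergence tends to zero by dominated convergence. As $\Delta$ is arbitrary, (9.1) proves (c). ∎

## 10. Technical results on the confidence sets in Section 5

*Proof of Theorem 5.1.* The inclusion in the ball follows from Theorem 3.1(a). For the other claims, take arbitrary sequences of curves and points. We use the notation of Section 8.1 and put
$$v_n^2=\sum_iw_i^2,\qquad\Gamma_n=v_n^{-2}\sum_iw_i^2\operatorname{Cov}(\xi_i).$$
The operators $\Gamma_n$ are bounded, and $\langle\mathrm{Id},\Gamma_n\mathrm{Id}\rangle=\operatorname{Var}(\log\det W)>0$. Every subsequence therefore has a further subsequence along which $\Gamma_n\to\Gamma\ne0$. It suffices to argue along such a subsequence.

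The bias of $\widehat Y(x)$ is $O(b^s)=o(v_n)$, and $\max_iw_i^2/v_n^2\to0$. Lyapunov's theorem gives
$$v_n^{-1}\{\widehat Y(x)-\Psi(H(x))\}\Rightarrow\mathcal N(0,\Gamma).$$

Put $e_i=\log S_i-\widehat Y(x)$. Given the data, the bootstrap sum divided by $v_n$ is Gaussian with covariance $v_n^{-2}\sum_iw_i^2\,e_i\otimes e_i$. By (8.1) and the smoothness of $\Psi\circ H$, we have $\max_{w_i\ne0}\|e_i-\xi_i\|\to0$ in probability. The fourth moments of the $\xi_i$ are bounded, so Chebyshev's inequality shows that this covariance tends to $\Gamma$ in probability.

Since $\Gamma\ne0$, the norm of an $\mathcal N(0,\Gamma)$ matrix has a continuous distribution function, strictly increasing on $[0,\infty)$. Thus $\varepsilon^*/v_n$ converges in probability to its $(1-\alpha)$-quantile. Slutsky's lemma completes the proof. ∎

*Proof of Corollary 5.2.* We combine the median device of Nemirovski and Yudin (1983) with the selection rule of Lepski (1990). Let $\nu\in[24\ell,48\ell]$ be a power of two, and split the indices into residue classes modulo $\nu$. Each class follows our model with sample size $n/\nu$.

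Consider the values $\kappa_l=2^l\le2n^\gamma$, $l\ge0$. Apply Theorem 4.1 with $\alpha=1/4$ and with $2\gamma$ in place of $\gamma$. At each design point, it provides $\nu$ independent estimators. On $\mathcal C(\kappa_l)$, each has error at most $\varepsilon_l=\ell^C\rho_n(\kappa_l)$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of them have this accuracy, except with probability $e^{-\nu/8}\le n^{-3}$. Let $\widehat\Sigma_l$ be one that lies within $2\varepsilon_l$ of more than half of them, or any one if there is none. On the preceding event, its error is at most $3\varepsilon_l$.

Let $l^*$ be minimal with $\kappa_{l^*}\ge\kappa$. With probability at least $1-1/n$, the bound $3\varepsilon_l$ holds at all design points and for all $l\ge l^*$. At each design point, select the smallest $l$ such that
$$d_{LE}(\widehat\Sigma_l,\widehat\Sigma_{l'})\le6\varepsilon_{l'}\qquad\text{for all }l'\ge l.$$
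Since $\varepsilon_l$ is nondecreasing, the selected index is at most $l^*$. The error is then at most $9\varepsilon_{l^*}\le18\,\ell^C\rho_n(\kappa)$.

Define $\widetilde\Sigma(t)$ as the selected estimator at a nearest design point. This adds at most $Rn^{-\min\{s,1\}}\le R\rho_n(\kappa)$ to the error. ∎
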